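# Factorized Denoising Auto-Encoders Need Exponential Time, Whatever the Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising auto-encoder generates data by alternating corruption and reconstruction. This chain is consistent when the model can represent the true posterior, but the reconstruction distributions used in practice are factorized. It has remained open whether a well-chosen corruption can compensate. We show that it can, but only at exponential cost. For $n$ variables over an infinite alphabet and every corruption process, there is a data distribution on which the optimal factorized chain is almost entirely wrong for $2^{\Omega(n)}$ steps. For binary data we prove $2^{\Omega(n^{1/4})}$ for every additive noise, including correlated noise and noise of hidden level, and $2^{\Omega(n/\log n)}$ for every masking noise. The bounds extend to schedules of several corruptions, where a near-matching construction shows how noise levels trade against time.

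## 1 Introduction

A denoising auto-encoder (DAE) learns to recover a data point $X$ from a corrupted copy $\tilde X$. Vincent (2011) and Alain and Bengio (2014) showed that, with small Gaussian noise, it estimates the score of the data distribution. Bengio et al. (2013) went on to arbitrary corruptions. If the model learns the posterior of $X$ given $\tilde X$, and the chain that alternates corruption and reconstruction is ergodic, then that chain samples the data.

The attraction of this method is that the posterior may be much simpler than the data distribution. The MNIST experiments in that paper use a product of Bernoulli distributions. Its conclusion, however, raises the possibility that such outputs are insufficient and that multi-modal ones are needed. Later work added richer outputs (Ozair et al., 2013), latent states (Alain et al., 2015), or a long schedule of noise levels (Sohl-Dickstein et al., 2015). Was some such addition necessary, or would a better corruption have been enough? A single corruption can mix every noise level, hide the level, correlate the coordinates, and depend on its input.

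Known negative results concern particular kinds of noise. Li et al. (2024) exhibit an Ising model on which one parallel sampler is slow. Zhang et al. (2026) argue that remasking without verification does not in general remove factorization error. Anari et al. (2024) prove that $\tilde\Omega(n^{1/3})$ rounds of conditional-marginal queries are needed for sampling. Closest to this paper, Xun and Price (2026) show that a polynomial number of score queries must use $\tilde\Omega(\sqrt n)$ Gaussian noise levels, and Chen and Wang (2026) prove a bound of $\Omega(n/\log n)$ queries for masking. These last two results allow general algorithms but use an adversarially perturbed denoiser. Query bounds of this kind cannot be superpolynomial for masking, since $n$ queries implement the chain rule.

We prove superpolynomial bounds for the corrupt-and-reconstruct chain itself, with exactly optimal factorized denoisers. Suppose it uses $s$ corruptions in any order (Algorithm 1); the original DAE is the case $s=1$. In each case below, some data distribution keeps the total variation error above $0.99$ for $\tau$ steps. Here $\tau\ge n$ and $c>0$ is a constant.

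| Variables | Corruptions | Failure whenever |
|---|---|---|
| infinite alphabet | arbitrary | $s\log\tau\le cn$ |
| binary | arbitrary additive noise | $s\log\tau\le cn^{1/4}$ |
| binary | arbitrary masking noise | $s\log\tau\le cn/\log n$ |

Conversely, $s\log\tau=O(n\log n)$ suffices for every distribution, so the first and third lines are tight up to logarithms.

The idea is to hide a random code in a faint uniform background. Strong corruptions make the chain lose its codeword, because the denoiser averages over many of them. Weak corruptions do not let it find one. Only a narrow range of strengths helps, and we choose the size of the code so that this range occurs much less often than the stronger ones. Random codes of unknown size, and their narrow informative range, come from Xun and Price (2026). The new steps are to compare the rates of losing and finding over exponentially long runs, and to do so for noise with no prescribed structure.

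> **Algorithm 1. The scheduled sampler** takes corruptions $\mathcal C_1,\dots,\mathcal C_s$, their trained denoisers $P_1,\dots,P_s$, a schedule $j_1,\dots,j_t$, and a starting point $X_0$.
>
> For $u=1,\dots,t$: draw $\tilde X_u\sim\mathcal C_{j_u}(\cdot\mid X_{u-1})$, then $X_u\sim P_{j_u}(\cdot\mid\tilde X_u)$.

## 2 Factorized Denoising Auto-Encoders

### 2.1 Definition and Training

Let $\mathcal P$ be the data distribution on $\Sigma^n$, with $n\ge2$ and $\Sigma$ a standard Borel space. A corruption is any Markov kernel from $\Sigma^n$ to any measurable space. For a measure $\rho$ of total mass $|\rho|>0$, let $\Pi(\rho)$ be the product of the coordinate marginals of $\rho/|\rho|$. The maximum likelihood factorized denoiser is
$$P(\cdot\mid\tilde X)=\Pi\big(\mathcal P(\cdot\mid\tilde X)\big).$$
We always grant the sampler this optimum, so data, capacity and optimization play no role.

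When $\Sigma=\mathbb F_2^b$, a corruption is *additive* if $\tilde X=(X+Z,W)$ with $(Z,W)$ independent of $X$. The joint law of the noise $Z$ and the side information $W$ is unrestricted. The following are additive, with any distribution of noise levels:

- salt-and-pepper noise, with its level revealed or hidden;
- Gaussian noise on $\pm1$ pixels, where $W$ holds the observed magnitudes and $Z$ the sign errors;
- *masking*, where $W$ is a random set of erased coordinates and $Z$ is uniform on those coordinates and zero elsewhere.

### 2.2 Sampling

Fix $\delta\in(0,1/2]$. Let $\mathcal P$ be supported on a finite product set $H$, and let $U$ be uniform on $H$. We say that $\mathcal P$ **defeats** $\mathcal C_1,\dots,\mathcal C_s$ **up to time** $\tau$ if $\mathcal P\ge\delta U$ and there is a set $S$ with $\mathcal P(S)\ge1-\delta$ such that, for $X_0\sim U$,
$$\Pr(X_t\in S)<\delta\qquad\text{for every }t\le\tau\text{ and every schedule.}$$

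The total variation error then exceeds $1-2\delta$. The start is warm, since its density with respect to $\mathcal P$ is at most $1/\delta$. The chain stays in $H$, so the denoiser is never used outside the support of its training inputs. The schedule may be tuned to $\mathcal P$, or drawn at random independently of the trajectory. Starting from pure noise amounts to a first corruption that erases everything.

### 2.3 Consistency

With an unrestricted denoiser, any corruption that erases everything with probability $1/2$ gives an exact chain with constant mixing time. With a factorized denoiser, the usual corruptions are biased on all data with dependent coordinates.

**Proposition 1.** *Let $\mathcal C(y\mid x)=\prod_i\mathcal C_i(y_i\mid x_i)>0$ on finite alphabets. If $\mathcal P$ is stationary for the factorized chain, then $\mathcal P$ is a product distribution.*

*Proof.* Let $J(x,y)=\mathcal P(x)\mathcal C(y\mid x)$, with $y$-marginal $\nu$, and let $J'(x,y)=\nu(y)P(x\mid y)$. By stationarity, $x$ has the same law under $J$ and $J'$. By the definition of $P$, so does each pair $(x_i,y)$. Hence $\log J$ has the same mean under both, and $\mathrm{KL}(J'\|J)$ equals the entropy of $J$ minus that of $J'$. This is at most zero, because a product maximizes entropy given its marginals. Thus $J=J'$, and $\mathcal P(x)\propto P(x\mid y)/\mathcal C(y\mid x)$ is a product. ∎

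Masking one coordinate at a time gives an unbiased chain, as in dependency networks (Heckerman et al., 2000), but it can be arbitrarily slow. A mixture of mask sizes gives a guarantee that is uniform over the data.

**Proposition 2.** *For $1\le s\le n$ and $\varepsilon\in(0,1)$, there are at most $s$ masking corruptions and a schedule of length at most $(4n/\varepsilon)^{\lceil n/s\rceil+1}$ whose output is within $\varepsilon$ of $\mathcal P$ in total variation, for every $\mathcal P$ and every $X_0$.*

*Proof.* As usual, the denoiser copies revealed coordinates. Put $k=\lceil n/s\rceil$ and $\theta=\varepsilon/(4n)$. Split the coordinates into at most $s$ consecutive blocks of length at most $k$. The corruption for the block $(u,v]$ reveals the first $K$ coordinates, where $\Pr(K=i)=w_i\propto\theta^{-i}$ for $u\le i<v$. Use the blocks in order, each for $t_0=\lceil2\theta^{1-k}\ln(2n/\varepsilon)\rceil$ steps. The total length is at most $\theta^{-k-1}$.

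Start a counter $D$ at zero, and replace it by $K+1$ whenever $K\le D$. Conditionally on the masks, the first $D$ coordinates have their law under $\mathcal P$. This follows by induction, because the first erased coordinate is drawn from its true conditional.

Suppose $D=u$ when the block $(u,v]$ begins. From the first occurrence of $K=u$, the counter coincides with a stationary copy on $(u,v]$ driven by the same masks. For $u<i<v$, its stationary law satisfies
$$\pi(i)\,w_i=\pi(D>i)\sum_{i'<i}w_{i'},$$
so $\pi(i)\le2\theta$. Since $w_u\ge\theta^{k-1}/2$, the block ends with $D\ne v$ with probability at most $2\theta(v-u)+\varepsilon/(2n)$. Summing over blocks gives $\Pr(D\ne n)\le\varepsilon$. ∎

Factorized outputs therefore suffice for arbitrary accuracy, even with one corruption. The rest of the paper shows that the exponential cost is unavoidable.

## 3 Losing the Modes Faster Than They Are Found

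### 3.1 A Code in a Uniform Background

Set $\kappa=(1-\delta)/\delta\ge1$ and $\eta=\delta^2/100$. In this section $\Sigma=\mathbb F_2^b$, $q=2^b$, $H=\Sigma^m$ with $m\le n$, and all corruptions are additive on $H$.

Fix positive integers $r\le mb$ and $\Delta$, and put $R=2^r$ and $N=|H|/R$. Given codewords $c_1,\dots,c_N\in H$, possibly repeated, let $S$ be the set of codewords and define
$$\chi(x)=R\,\#\{k:c_k=x\},\qquad \mathcal P=\delta(1+\kappa\chi)U.$$
Thus $\mathcal P$ gives weight $1-\delta$ to the code and $\delta$ to the background.

Let $\lambda_w$ be the law of $Z$ given $W=w$, with marginals $\lambda_{w,i}$. We measure the strength of a corruption by the surprisal $I=-\log_2\lambda_W(Z)$. Call $z$ *light* if $\lambda_w(z)\le2^{-r-\Delta}$. Split $\lambda_w=\lambda_w^-+\lambda_w^+$ into its light part and the rest.

On input $(y,w)$, the trained denoiser returns $y+Z'$ with $Z'\sim\Pi(\rho')$. We compare it with a *reference denoiser*, which does not know the code and uses $\Pi(\rho)$ instead. Here
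$$\rho'(z)=\lambda_w(z)\big(1+\kappa\chi(y+z)\big),\qquad \rho=\lambda_w+\kappa\lambda_w^-.$$
The effect of the light part is measured by
$$\xi(w)=\max_{y,i}\sum_{a\in\Sigma}\Big|\sum_{z:z_i=a}\lambda_w^-(z)\big(\chi(y+z)-1\big)\Big|.$$
A soft-covering estimate in the manner of Wyner (1975) makes it small.

**Lemma 1.** *Let the codewords be the values, at $N$ distinct points, of a uniformly random polynomial of degree less than $2nb$ over the field with $|H|$ elements. Then for every $w$,*
$$\mathbb E_{\rm code}\,\xi(w)\le4nbq\,2^{-\Delta/2}.$$

*Proof.* The codewords are uniform and $K$-wise independent, where $K=2nb$. Fix $y,i,a$ and let
$$V_k=R\lambda_w^-(y+c_k)\,\mathbf 1[(y+c_k)_i=a].$$
Then $0\le V_k\le2^{-\Delta}$ and $\sum_k\mathbb EV_k\le1$. The inner sum in $\xi$ equals $\sum_k(V_k-\mathbb EV_k)$.

Expand its $K$-th moment, grouping terms by which indices coincide. Partitions with a singleton contribute zero. A block of size $h\ge2$ contributes a factor of at most $\sum_k\mathbb E|V_k-\mathbb EV_k|^h\le2^{-\Delta(h-1)}$. The moment is therefore at most $K^K2^{-\Delta K/2}$. There are at most $2^K$ triples $(y,i,a)$, so the largest absolute inner sum has mean at most $2K2^{-\Delta/2}$. Multiply by $q$. ∎

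### 3.2 One Step

For the remaining part of the noise, define
$$B_w(z)=\sqrt n+\sum_{i=1}^m\frac1{1+\sqrt n\,\lambda_{w,i}(z_i)}\le2n,$$
$$\phi_w(z)=\min\{1,\kappa R\lambda_w^+(z)B_w(z)\},\qquad \Phi_w(y)=\sum_k\phi_w(y+c_k).$$
Write $B=B_W(Z)$. The mean of $\Phi_w$ under $U$ is
$$\bar\Phi(w)=\frac1R\sum_z\phi_w(z)=\mathbb E\big[\min\{2^{I-r},\kappa B\}\,\mathbf 1[I<r+\Delta]\ \big|\ W=w\big].\tag{1}$$

**Lemma 2.** *If $\Phi_w(y)<1$, then*
$$\mathrm{KL}\big(\Pi(\rho)\,\|\,\Pi(\rho')\big)\le2\Phi_w(y)+2\kappa^2n\,\xi(w).$$

*Proof.* Drop the subscript $w$, and write $\rho'=\rho+d+h$, where
$$d(z)=\kappa\lambda^-(z)(\chi(y+z)-1),\qquad h(z)=\kappa\lambda^+(z)\chi(y+z).$$
Since $\Phi(y)<1$, none of its terms is truncated. Hence $\Phi(y)=\sum_zh(z)B_w(z)$, and so $|h|\le n^{-1/2}$.

Let the subscript $ia$ denote the mass of $\{z:z_i=a\}$. Pairs with $\lambda_{ia}=0$ contribute nothing. Using $\ln x\le x-1$, $|\rho|\ge1$ and $\rho+d\ge\lambda$, we get
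$$\mathrm{KL}\le\sum_{i,a}\frac{(\rho'_{ia}-\rho_{ia})^2}{\rho'_{ia}}\le2\sum_{i,a}\frac{d_{ia}^2}{\rho_{ia}+d_{ia}}+2\sum_{i,a}\frac{h_{ia}^2}{\lambda_{ia}+h_{ia}}.$$
We have $|d_{ia}|\le\kappa(\rho_{ia}+d_{ia})$: this is clear if $d_{ia}\ge0$, and otherwise $|d_{ia}|\le\kappa\lambda_{ia}$. The first sum is thus at most $\kappa\sum|d_{ia}|\le\kappa^2n\xi$.

In the second sum, $h_{ia}/(\lambda_{ia}+h_{ia})\le1/(1+\sqrt n\lambda_{ia})$. That sum is therefore at most $\sum_zh(z)B_w(z)=\Phi(y)$. ∎

### 3.3 Many Steps

Give each corruption a *loss rate* $f$ and a *gain rate* $g$:
$$f=\Pr(I\ge r+\Delta),\qquad g=g^++\kappa^2n\,g^-,$$
where $g^+=\mathbb E\min\{1,\bar\Phi(W)\}$ and $g^-=\mathbb E\,\xi(W)$.

**Proposition 3.** *Suppose that $R\ge4/\delta$ and that each of $\mathcal C_1,\dots,\mathcal C_s$ satisfies*
$$g\le\eta\,(f+1/\tau).\tag{2}$$
*Then $\mathcal P$ defeats these corruptions up to time $\tau$.*

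*Proof.* Fix a schedule of length $t\le\tau$, and let subscripts refer to steps. Put $\omega_u=\prod_{u<v\le t}(1-f_v)$. Since $\sum_uf_u\omega_u\le1$, condition (2) gives
$$\sum_{u\le t}g_u\omega_u\le2\eta.\tag{3}$$
The same holds with $t$ replaced by any earlier time.

Draw all the noises $(Z_u,W_u)$ first. Let $\ell$ be the last step at which the noise is light, with $\ell=0$ if there is none. The event $\{\ell\le u\}$ has probability $\omega_u$ and depends only on the noise after step $u$. Write $Y_u=X_{u-1}+Z_u$, $\Phi_u=\Phi_{W_u}(Y_u)$ and $\bar\Phi_u=\bar\Phi(W_u)$.

The *reference process* uses the trained denoiser at steps $u<\ell$ and the reference denoiser at steps $u\ge\ell$. We claim that it satisfies
$$\mathbb E\big[\min\{1,\Phi_u\};\ \ell\le u\big]\le2g_u\omega_u,\qquad\Pr(X_t\in S)\le2/R.\tag{4}$$
By the definition of $\xi$, for every $\psi\ge0$ and all $x,w$,
$$\sum_z\lambda_w^-(z)\sum_k\psi(x+z+c_k)
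=\frac1R\sum_v\psi(v)\sum_z\lambda_w^-(z)\chi(x+v+z)
\le\big(|\lambda_w^-|+\xi(w)\big)\frac1R\sum_v\psi(v).\tag{5}$$

To prove (4), bound $\min\{1,\Phi_u\}$ by $1$ when $\bar\Phi_u\ge1$, and by $\Phi_u$ otherwise. On $\{\ell=0\}$, the variable $Y_u$ is uniform given the noise, so $\Phi_u$ has conditional mean $\bar\Phi_u$.

For $1\le k\le u$, on $\{\ell=k\}$ the reference process agrees with the process that switches denoisers at the fixed time $k$. In that process, condition on $X_{k-1}$, on $W_k$, on all later noises, and on the increments $Z'_v$ for $v\ge k$. Each of these increments is drawn using $W_v$ alone. Hence $Z_k$ still has law $\lambda_{W_k}$, and $Y_u=x+Z_k$ for a fixed $x$. Apply (5) with $w=W_k$ and $\psi=\phi_{W_u}$.

The factor $|\lambda^-_{W_k}|$ is the conditional probability that $Z_k$ is light. The terms containing it, together with the cases $\ell=0$ and $\bar\Phi_u\ge1$, therefore sum to $g_u^+\omega_u$. The terms containing $\xi(W_k)$ sum to at most
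$$g_u^-\omega_u+g_u^+\omega_u\sum_{k<u}g_k^-\prod_{k<v<u}(1-f_v)\le(g_u^-+2\eta g_u^+)\,\omega_u,$$
by (3) at time $u-1$. This proves the first part of (4). The same argument for $X_t$, with $\psi=\mathbf 1_{\{0\}}$, gives $\Pr(X_t\in S)\le(1+2\eta)/R$.

Let $E$ be the event that $X_t\in S$ or that $\Phi_u\ge1$ at some step $u\ge\ell$. By (3) and (4), its reference probability is at most $4\eta+2/R$.

Define a *hybrid process* that uses the reference denoiser exactly at those steps $u\ge\ell$ with $\Phi_u\ge1$. It agrees with Algorithm 1 until the first such step, so both give $E$ the same probability. By the chain rule, conditionally on the noise, and Lemma 2,
$$\mathrm{KL}(\text{reference}\,\|\,\text{hybrid})\le\sum_u\mathbb E_{\rm ref}\big[2\min\{1,\Phi_u\}+2\kappa^2n\,\xi(W_u);\ \ell\le u\big]\le12\eta.$$
By Pinsker's inequality, Algorithm 1 satisfies $\Pr(X_t\in S)\le4\eta+2/R+\sqrt{6\eta}<\delta$. ∎

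The chain may find the code many times. The proof counts only what it has found since its last strong corruption, which is why the bound survives very long runs.

## 4 Lower Bounds for Three Families of Corruptions

Throughout, $\tau\ge n$, $L=\log_2\tau$, and $c>0$ is a sufficiently small constant depending only on $\delta$. The hypothesis of each theorem then forces $n$ to be large and $s\le n$. The subscript $j$ refers to $\mathcal C_j$.

Each proof uses the same counting fact. For $0<\gamma\le1$, a monotone function with values in $[1/\tau,2]$ can change by a factor of at least $1+\gamma$ on only $O(L/\gamma)$ non-overlapping intervals.

### 4.1 Arbitrary Corruption

An arbitrary corruption becomes nearly additive on a suitable sub-alphabet, and its strength can then no longer be hidden. The reduction borrows the Ramsey argument of Brunel and Sucheston (1974) and the idea of stability of $L^p$ spaces (Krivine and Maurey, 1981). A *box of side $q$* is a product of $n$ subsets of $\Sigma$ of size $q$.

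**Lemma 3.** *Let $\Sigma$ be infinite and $\mathcal C_1,\dots,\mathcal C_s$ arbitrary. For each $b$ there are additive corruptions $\mathcal C_1^b,\dots,\mathcal C_s^b$ on $(\mathbb F_2^b)^n$ with the following properties.*

*(i) There is a sequence of boxes of side $2^b$, identified coordinatewise with $(\mathbb F_2^b)^n$, along which the transition matrix of the factorized chain of each $\mathcal C_j$ converges to that of $\mathcal C_j^b$. This holds for every strictly positive data distribution on the box.*

*(ii) For $\mathcal C_j^b$, let $I'$ be the surprisal of a second noise value drawn independently from $\lambda_W$. Then $\Pr(|I-I'|>b)\to0$ as $b\to\infty$.*

*Proof.* Restrict to a copy of $\mathbb N$ in $\Sigma$, so that each corruption has densities $\mathcal C(y\mid x)$ with respect to a common measure. Write $[q]=\{0,\dots,q-1\}$. An increasing $nq$-tuple, cut into $n$ consecutive groups, defines a box identified with $[q]^n$.

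Let $\mu$ be the law of the posterior vector $w$ when $X$ is uniform on the box. For every continuous $\Psi$ that is positively homogeneous of degree one,
$$\int\Psi\big(\mathcal C(y\mid\cdot)\big)\,dy=q^n\int\Psi(w)\,\mu(dw).\tag{6}$$
Transition probabilities have this form, with $\Psi(w)=w(x)\,\Pi(\mathcal Pw)(x')$. They are therefore weakly continuous in $\mu$.

*Limits.* The possible laws $\mu$ lie in a compact metrizable space. Apply Ramsey's theorem with successively finer finite covers, for every $j$ and $q$, and diagonalize. We obtain an infinite set $D\subset\mathbb N$ such that the laws of increasing $nq$-tuples from $D$ converge as their smallest entry tends to infinity. Fix $j$ and call the limit $\mu_q$.

*Symmetry.* For a probability vector $\alpha$ on $[q]^n$, put
$$\mathcal H(\alpha)=q^n\int\prod_xw(x)^{\alpha(x)}\,\mu_q(dw),\qquad 0^0=1.$$
This is the Hellinger transform. We use the classical fact that, for a finite parameter set, it determines the law of the posterior under the uniform prior (Le Cam and Yang, 2000, Chapters 2–3).

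Let $\alpha'$ be obtained from $\alpha$ by exchanging the symbols $a$ and $a+1$ in coordinate $i$. Fix $\varepsilon>0$ and a large $k$. Far out in $D$, fix all entries of the tuple except these two, leaving room for $2^{k+1}$ candidate values.

Place candidates $u\ne v$ in positions $a$ and $a+1$. The corresponding integral in (6) is $\int\varphi_u\psi_v$, where $\varphi_u$ collects the factors with $x_i=a$ and $\psi_v$ the others. It is within $\varepsilon$ of $\mathcal H(\alpha)$ if $u<v$, and within $\varepsilon$ of $\mathcal H(\alpha')$ if $u>v$.

Let $\gamma=\alpha\{x:x_i=a\}$. If $\gamma\in\{0,1\}$, the integral depends on only one of $u,v$, so $|\mathcal H(\alpha)-\mathcal H(\alpha')|\le2\varepsilon$. Otherwise, Hölder's inequality puts $\varphi_u$ in the unit ball of $L^{1/\gamma}$ and $\psi_v$ in the unit ball of its dual.

Average $\varphi_u$ over dyadic blocks of the $2^k$ even-numbered candidates. Suppose all sibling averages were more than $\varepsilon$ apart. By uniform convexity, the largest norm would shrink by a fixed factor at each level, while remaining at least $\varepsilon/2$ at every level below the root. This is impossible for large $k$. So two siblings are within $\varepsilon$, and pairing them with $\psi_v$ for a candidate $v$ between them gives $|\mathcal H(\alpha)-\mathcal H(\alpha')|\le3\varepsilon$.

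Hence $\mu_q$ is invariant under permutations of the symbols in each coordinate. For $q=2^b$, define $\mathcal C_j^b$ by drawing $W\sim\mu_q$ and then $Z\sim W$. By invariance, its posterior under the uniform prior has law $\mu_q$. This proves (i).

*Surprisal.* Under the probability measure $q^nw(0)\mu_q(dw)$, let $\Lambda(x)=w(x)/w(0)$. By (6), applied to sub-boxes, these laws are consistent as $q$ grows. They define an array on $\mathbb N^n$ with $\mathbb E\Lambda(x)\le1$, invariant under finite permutations of the nonzero symbols in each coordinate. By the symmetry of $\mu_q$,
$$\Pr(I-I'>b)=\mathbb E\,\frac{\sum_{x\in[q]^n}\Lambda(x)\mathbf 1[\Lambda(x)>q]}{\sum_{x\in[q]^n}\Lambda(x)}.\tag{7}$$

Split both sums according to the set $A$ of nonzero coordinates of $x$. Within one class, the average of the numerator's terms tends to zero in $L^1$. The average of the denominator's terms is a reverse martingale, converging to the conditional mean $\zeta_A$ of any entry in the class given the invariant events. On $\{\zeta_A=0\}$, every entry in the class vanishes almost surely.

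The ratio within each class, read as zero when it is $0/0$, thus tends to zero in probability. The ratio in (7) is bounded by the largest of these $2^n$ ratios, and by one, so (7) tends to zero. Since $I$ and $I'$ are exchangeable, (ii) follows. ∎

**Theorem 1.** *Let $\Sigma$ be infinite and let $\mathcal C_1,\dots,\mathcal C_s$ be any corruptions on $\Sigma^n$. If $s\log_2\tau\le cn$, some finitely supported distribution defeats them up to time $\tau$.*

*Proof.* Work with the corruptions $\mathcal C_j^b$, taking $m=n$ and $\Delta=4b$. By (1),
$$\bar\Phi(W)\le2^{-\Delta}+2n\kappa\Pr(|I'-r|<\Delta\mid W).$$
If $|I-r|\ge2\Delta$ and $|I'-r|<\Delta$, then $|I-I'|>b$. Hence
$$g_j^+\le\Pr\nolimits_j(|I-r|<2\Delta)+2^{-\Delta}+2n\kappa\Pr\nolimits_j(|I-I'|>b).$$
For each $r$, Lemma 1 gives a code with $\sum_jg_j^-\le4snb/q$. By Lemma 3(ii), we may fix $b$ so large that $q\ge4/\delta$ and, for all $r$ and $j$,
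$$g_j\le\Pr\nolimits_j(|I-r|<2\Delta)+\eta/(2\tau).$$

Let $F_j(x)=\Pr_j(I\ge x)+1/\tau$. There are $\lfloor n/16\rfloor$ positive multiples $r$ of $4\Delta$ with $r\le nb$. By the counting fact, one of them satisfies
$$F_j(r-2\Delta)\le(1+\eta/2)\,F_j(r+2\Delta)\qquad\text{for all }j.$$
For this $r$, we have $\Pr_j(|I-r|<2\Delta)\le\frac\eta2(f_j+1/\tau)$. Thus (2) holds and Proposition 3 applies. Its conclusion is a finite list of strict inequalities, so by Lemma 3(i) it also holds for the original corruptions on a suitable box. ∎

**Corollary 1.** *For every corruption on an infinite alphabet and all large $n$, there is a data distribution $\mathcal P$ such that every stationary law $\pi$ of the factorized chain on its support satisfies one of the following. Either $\pi$ is at total variation distance at least $1-3\delta$ from $\mathcal P$, or the chain needs more than $2^{cn}$ steps to come within $\delta$ of $\pi$ from a warm start.*

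*Proof.* Take $s=1$ in Theorem 1. If the law of $X_t$ is within $\delta$ of $\pi$ for some $t\le2^{cn}$, then $\pi(S)\le2\delta$. ∎

### 4.2 Additive Corruption of Binary Data

On bits there is no room to pass to a sub-alphabet. A corruption that hides its strength may make $B$ of order $n$, which would cancel the whole benefit of choosing $r$. We prevent this by fixing some coordinates of the data, so that the noise on those coordinates becomes visible.

For a permutation $\sigma$, let $A_m=\{\sigma(1),\dots,\sigma(m)\}$. On data that vanish outside $A_m$, an additive corruption is again additive, with noise $Z_{A_m}$ and side information $(W,Z_{A_m^c})$. Write $I_m$ and $B_m$ for the resulting variables $I$ and $B$. By the chain rule, $I_m$ is nondecreasing in $m$.

For $i\in A_m$, let $v_{m,i}$ be the conditional probability of the realized value $Z_i$ given $(W,Z_{A_m^c})$. Put $\gamma_{m,i}=1/(1+\sqrt n\,v_{m,i})$, and let $\bar\gamma_m$ be its average over $i\in A_m$. Then $B_m=\sqrt n+m\bar\gamma_m$.

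The next lemma is in the spirit of the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). We need an exponential moment because the corruptions that matter may occur with probability only $1/\tau$.

**Lemma 4.** *For a uniformly random $\sigma$ and any interval $\mathcal M$ of $M$ indices,*
$$\mathbb E\exp\Big(\tfrac14\sum_{m\in\mathcal M}\bar\gamma_m\Big)\le e^{M/\sqrt n}.$$

*Proof.* Put $\gamma_m=\gamma_{m,\sigma(m)}\in[0,1]$. First fix $\sigma$, and reveal $W,Z_{\sigma(n)},Z_{\sigma(n-1)},\dots$ in turn. The conditional mean of $\gamma_m$ is a sum of two terms of the form $v/(1+\sqrt n\,v)$, so it is at most $2/\sqrt n$. Therefore
$$\mathbb E\prod_{m\in\mathcal M}(1+\gamma_m)\le e^{2M/\sqrt n}.$$

Next fix $(Z,W)$, and reveal $\sigma(n),\sigma(n-1),\dots$ in turn. Given the past, $\sigma(m)$ is uniform on $A_m$. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the conditional mean of $(1+\gamma_m)^{-1}$ is at most $e^{-\bar\gamma_m/2}$. Therefore
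$$\mathbb E\prod_{m\in\mathcal M}e^{\bar\gamma_m/2}(1+\gamma_m)^{-1}\le1.$$
Combine the two bounds by Cauchy–Schwarz. ∎

**Theorem 2.** *Let $\mathcal C_1,\dots,\mathcal C_s$ be any additive corruptions on $\{0,1\}^n$. If $s\log_2\tau\le cn^{1/4}$, some distribution defeats them up to time $\tau$.*

*Proof.* Set
$$\Delta=\lceil10L\rceil,\qquad J=\lceil2sL\rceil,\qquad M=\lfloor n/(4J)\rfloor.$$
Then $M\ge n/(20sL)\ge4\Delta$. For $0\le k\le J$, put $m_k=\lceil n/2\rceil+kM$ and $r_k=\lceil n/2\rceil-kM$.

By Lemma 4 and averaging, fix a $\sigma$ for which the exponential moment is at most $sJe^{M/\sqrt n}\le\tau^2e^{M/\sqrt n}$, for every $j$ and every interval $(m_k,m_{k+1}]$. By Markov's inequality, except with probability $\tau^{-2}$,
$$\sum_{m_k<m\le m_{k+1}}B_m\le\Gamma:=5M\sqrt n+16nL.$$
The sum never exceeds $2nM$. Hence, for every event $E$,
$$\mathbb E_j\Big[\sum_{m_k<m\le m_{k+1}}B_m;\ E\Big]\le\Gamma\big(\Pr\nolimits_j(E)+1/\tau\big).\tag{8}$$

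The function $F_j(k)=\Pr_j(I_{m_k}\ge r_k)+1/\tau$ is nondecreasing in $k$, and it more than doubles fewer than $2L$ times. So some $k<J$ has $F_j(k+1)\le2F_j(k)$ for every $j$. Consider the integer pairs $(m,r)$ with
$$m_k<m\le m_{k+1},\qquad r_{k+1}+\Delta\le r\le r_k-\Delta.$$
There are at least $M^2/2$ of them. Each satisfies $n/4\le r\le m$ and $f_j+1/\tau\ge F_j(k)$.

For given $m$, at most $2\Delta$ values of $r$ satisfy $|I_m-r|<\Delta$. This event also implies $I_{m_{k+1}}\ge r_{k+1}$. By (8),
$$\sum_{m,r}\mathbb E_j\big[B_m;\ |I_m-r|<\Delta\big]\le2\Delta\Gamma F_j(k+1)\le4\Delta\Gamma F_j(k).$$
Divide by $F_j(k)$, sum over $j$, and average over the pairs. For some pair and all $j$,
$$\frac{\mathbb E_j[B_m;\ |I_m-r|<\Delta]}{f_j+1/\tau}\le\frac{8s\Delta\Gamma}{M^2}=O\Big(\frac{s^2L^2}{\sqrt n}+\frac{s^3L^4}n\Big)=O(c^2).$$

Let $H$ be the subcube with free coordinates $A_m$. Lemma 1 gives a code in $H$ with $\sum_jg_j^-\le8n^2\tau^{-5}$. By (1),
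$$g_j\le O(\kappa c^2)(f_j+1/\tau)+\tau^{-10}+8\kappa^2\tau^{-2}.$$
For small $c$ this implies (2), and Proposition 3 applies. ∎

### 4.3 Masking

A mask reveals its own strength, and the bound becomes nearly linear again.

**Theorem 3.** *Let $\mathcal C_1,\dots,\mathcal C_s$ be any masking corruptions on $\{0,1\}^n$. If $s\log_2\tau\le cn/\log_2n$, some distribution defeats them up to time $\tau$.*

*Proof.* Take $m=n$ and $\Delta=\lceil8\log_2n\rceil$. Here $I=|W|$, so (1) gives
$$g_j^+\le h_j:=\mathbb E_j\big[\min\{1,2^{I-r}\};\ I<r+\Delta\big].$$
Let $F_j(x)=\mathbb E_j\min\{1,2^{I-x}\}+1/\tau$. Then
$$F_j(r)=f_j+1/\tau+h_j,\qquad F_j(r+\Delta)\le f_j+1/\tau+h_j/2.$$
If $h_j>\frac\eta2(f_j+1/\tau)$, the ratio of these two values is at least $1+\eta/5$. By the counting fact, some positive multiple $r\le n$ of $\Delta$ has $h_j\le\frac\eta2(f_j+1/\tau)$ for all $j$.

Moreover, $\xi(w)=0$ unless $|w|\ge r+\Delta$. Lemma 1 thus gives $\mathbb E_{\rm code}\,g_j^-\le8n^{-3}f_j$. Summing $g_j^-/f_j$ over the indices with $f_j>0$, we find one code with $g_j^-\le8n^{-2}f_j$ for all $j$. Then $\kappa^2ng_j^-\le\eta f_j/2$, so (2) holds and Proposition 3 applies. ∎

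Using only two symbols extends Theorem 3 to every vocabulary. The distributions in Theorems 2 and 3 are also easy to sample by other means. By Lemma 1, one only has to draw uniform bits or evaluate a fixed polynomial of degree less than $2n$.

## 5 Conclusion and Future Work

For factorized outputs, the question left by Bengio et al. (2013) has a quantitative answer. One corruption can make the chain arbitrarily accurate on every distribution. Over an infinite alphabet, no corruption does so in subexponential time, and on bits no additive corruption does so in polynomial time.

In the settings of Theorems 1 and 3, a universal polynomial-time schedule needs $n/\mathrm{polylog}(n)$ distinct corruptions, and $n$ suffice. Mixing all these corruptions into one does not work. This gives a precise reason for the ordered schedules of diffusion and autoregressive models.

Several cases remain open. On bits, the exponent $1/4$ may not be optimal, and corruptions that treat the two pixel values asymmetrically are not covered. The proofs concern the maximum likelihood factorized denoiser and schedules that do not react to the trajectory. They do not cover Gaussian or mixture outputs, confidence-based remasking, or walkback training, whose corruption depends on the learned model.
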